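# On the Bounded Eigenbasis Property of Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvectors of a Cayley graph on an abelian group can be chosen perfectly flat. Sah, Sawhney and Zhao showed that this fails for some non-abelian groups. They asked which families of groups always admit a bounded eigenbasis, and in particular whether nilpotent groups of bounded step and affine groups do. We settle this problem, which can be phrased in terms of effective dimension, a quantity introduced to study generalization in reinforcement learning. A family of finite groups has the bounded eigenbasis property if and only if its members have abelian subgroups of bounded index. Quantitatively, if the least index of an abelian subgroup is $\iota$, then for some Cayley graph every orthonormal eigenbasis contains a vector whose supremum norm is $\Omega(\sqrt{\log\iota/\log\log\iota})$ times its root mean square. This is optimal up to the iterated logarithm, which we remove for Heisenberg groups, affine groups and simple groups of Lie type. We also determine the best bound for every finite group up to a polynomial.

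## 1 INTRODUCTION

The eigenvectors of a random walk are a standard source of features, known in reinforcement learning as proto-value functions (Mahadevan and Maggioni, 2007). How well they can be fitted from uniformly sampled states depends on how flat they are. Le Lan et al. (2022) measure this by the *effective dimension*, a rescaling of the coherence of Candès and Recht (2009). They show that least squares generalizes once the sample size exceeds the effective dimension by a logarithmic factor. They also observe that the Fourier features of a cycle have the smallest effective dimension possible. The same holds on every abelian Cayley graph, a fact that underlies results on small-set expansion (Naor, 2012) and discrepancy (Kohayakawa et al., 2016).

How far does this extend beyond abelian groups? A family of finite groups has the *bounded eigenbasis property* if, for a single constant $C$, every Cayley graph on every member has an orthonormal eigenbasis with $\|f\|_\infty\le C\|f\|_2$ for all basis vectors. Here $\|f\|_2$ is the root mean square. Sah, Sawhney and Zhao (2022) proved that a ratio $O(\sqrt{\log|G|})$ is always achievable, and that signed permutation groups can force a ratio $\Omega(\sqrt{\log|G|}/\log\log|G|)$. They noted that the property holds when all irreducible representations have bounded dimension, and posed the problem of characterizing it. Their Question 1.6 asks about nilpotent groups of bounded step and affine groups. Later work has treated the related but different property of quantum ergodicity (Magee et al., 2023; Naor et al., 2023). We know of no published progress on the characterization.

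We give the characterization in Section 3: the property holds exactly for groups with abelian subgroups of bounded index. It follows from a lower bound valid for every finite group. This bound exceeds the one above whenever the largest abelian subgroup has order at most $|G|^{1-\varepsilon}$, with $\varepsilon>0$ fixed and $|G|$ large. The proof rests on a dichotomy. A feature of large effective dimension already has a high peak. A feature of small effective dimension is well represented by a short sample of its values, and a subgroup can then align the phases of that sample to create a peak.

In Section 4 we obtain the exact order of growth for Heisenberg groups, affine groups and simple groups of Lie type. Both parts of Question 1.6 have a negative answer, and these groups are as far from having a bounded eigenbasis as their order allows. We also give an algebraic invariant that determines the optimal bound of any finite group up to a polynomial.

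## 2 BACKGROUND

Let $G$ be a finite group. For $f:G\to\mathbb C$ we write $\|f\|_2^2=\mathbb E_g|f(g)|^2$, with the uniform average, and $(R_xf)(g)=f(gx)$. A set $\Gamma=\Gamma^{-1}\subseteq G\setminus\{1\}$ defines an unweighted Cayley graph with adjacency operator
$$B=\sum_{x\in\Gamma}R_x .$$
For nonempty $\Gamma$ and $0<\gamma<1$, the eigenbases of $B$ are exactly the bases of singular vectors of the successor representation $(I-\gamma B/|\Gamma|)^{-1}$.

Throughout, $c,C>0$ are absolute constants that may change from line to line. For $u\in\mathbb C^N$, we write $|u|$ for the Euclidean norm and $|u|_\infty$ for the largest modulus of an entry.

### 2.1 Effective Dimension

**Definition 1** (Le Lan et al., 2022). Let $W\subseteq\mathbb C^G$ be a nonzero subspace with orthogonal projector $P_W$. Its effective dimension is
$$d_{\rm eff}(W)=|G|\max_g P_W(g,g)=\max_{0\ne f\in W}\frac{\|f\|_\infty^2}{\|f\|_2^2}.$$
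For a single feature, $d_{\rm eff}(f)=\|f\|_\infty^2/\|f\|_2^2$.

If $W$ is invariant under left translations, then $P_W$ has constant diagonal, so
$$d_{\rm eff}(W)=\dim W. \tag{1}$$
Every eigenspace of a Cayley graph therefore has the least possible effective dimension. The question is whether it splits into individual features that are equally good.

### 2.2 Orbits of Characters

A *linear character* of a subgroup $A\le G$ is a homomorphism $\chi$ from $A$ to the unit circle. The normalizer $N_G(A)$ permutes these characters by $\chi^x(a)=\chi(x^{-1}ax)$. We call the resulting orbits, over all subgroups $A$, the *character orbits* of $G$. Characters $\chi_1,\dots,\chi_N$ are *dissociated* if $\prod_j\chi_j^{\epsilon_j}\ne\mathbf 1$ for every nonzero $\epsilon\in\{-1,0,1\}^N$. We use four invariants:

- $\iota(G)$, the least index of an abelian subgroup;
- $b(G)$, the largest dimension of an irreducible complex representation;
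- $r(G)$, the largest size of a character orbit;
- $m(G)$, the largest size of a dissociated subset of a character orbit.

Frobenius reciprocity gives $b(G)\le\iota(G)$. A *section* of $G$ is a quotient of a subgroup. Directly from the definition, $r(H)\le r(G)$ for every section $H$, and $r(G_1\times G_2)\ge r(G_1)r(G_2)$.

## 3 CHARACTERIZING BOUNDED EIGENBASES

**Definition 2.** For a finite group $G$, let
$$D(G)=\max_{\Gamma}\ \min_{\mathcal F}\ \max_{f\in\mathcal F}\ d_{\rm eff}(f),$$
where $\Gamma$ ranges over Cayley graphs on $G$ and $\mathcal F$ over their complex orthonormal eigenbases.

A family has the bounded eigenbasis property exactly when $D$ is bounded on it.

**Theorem 1** (Characterization). *For every finite group $G$,*
$$c\,\frac{\log\iota(G)}{\log(2+\log\iota(G))}\ \le\ D(G)\ \le\ \iota(G).$$
*In particular, a family of finite groups has the bounded eigenbasis property if and only if its members have abelian subgroups of bounded index.*

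*Proof.* For the upper bound, split each eigenspace into orthogonal irreducible left-invariant subspaces. By (1), any orthonormal bases of these give $D(G)\le b(G)\le\iota(G)$. This is the observation of Sah et al. (2022). The lower bound combines the next two propositions; see Appendix A. ∎

**Proposition 1** (Large orbits force peaks). *$D(G)\ge c\log r(G)$.*

**Proposition 2** (Small orbits force an abelian subgroup). *With $\rho=\log r(G)$, we have $\log\iota(G)\le C\rho\log(2+\rho)$.*

Proposition 1 is the analytic core. We build a Cayley graph with eigenvectors close to the real parts of functions
$$\phi+N^{-1/2}\sum_{j=1}^N R_{x_j}\phi ,$$
where $\phi$ transforms under $A$ by a character $\chi$. We have no control over $\phi$. On a coset $gA$, however, the sum is a combination of the known characters $\chi^{x_j}$, and its coefficients are the sampled values $\phi(gx_j)$.

Put $t\asymp\log r(G)$. Suppose that $N\gtrsim t\,d_{\rm eff}(\phi)$, a condition of the same form as the sample size requirement of Le Lan et al. Then, on a suitable coset, no sampled value carries more than a fraction $1/t$ of the energy. We choose the characters so that every such combination has a peak of order $\sqrt t$. If the condition fails, then $\phi$ itself has a peak of order $\sqrt{N/t}$.

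The two cases balance at $N\asymp t^2$. This is the difficulty, because an orbit need not contain more than $O(t)$ dissociated characters. Lemma 3 overcomes it.

Proposition 2 uses the classification of finite simple groups, but only when $G$ is not solvable.

The lower bounds also apply to real eigenbases. The upper bound holds for real eigenbases with $2\iota(G)$ in place of $\iota(G)$, since real irreducible representations have dimension at most $2b(G)$. The characterization is therefore the same over both fields. It is also unchanged if only connected Cayley graphs are allowed (Appendix A).

### 3.1 Illustrative Examples

For abelian groups $\iota=1$, and we recover the flat Fourier basis. Dihedral groups have $\iota\le2$ and hence $D\le2$.

Next, let $H$ be any fixed non-abelian group. Proposition 2 gives $r(H)\ge2$, so $r(H^n)\ge2^n$ and $D(H^n)\ge cn$. This is the right order, by the general bound of Sah et al. (2022, Theorem 1.3):
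$$D(G)\le C\log|G|\qquad(|G|\ge2). \tag{2}$$

The symmetric group $S_n$ contains $S_3^{\lfloor n/3\rfloor}$. Hence $cn\le D(S_n)\le Cn\log n$ for $n\ge2$.

## 4 BOUNDS FROM THE STRUCTURE OF THE GROUP

### 4.1 Nilpotent, Affine and Simple Groups

The iterated logarithm in Theorem 1 comes only from Proposition 2, and it disappears for many families.

**Corollary 1.**

*(a) If $G$ is solvable of derived length at most $L$, where $L\ge1$, then $D(G)\ge cL^{-1}\log\iota(G)$.*

*(b) We have*
$$c\log|G|\le D(G)\le C\log|G|$$
*whenever $G$ is the Heisenberg group of $3\times3$ unitriangular matrices over $\mathbb F_q$, an affine group $\mathbb F_q^n\rtimes GL_n(q)$, or a finite simple group of Lie type.*

The proof is in Appendix B. Heisenberg groups are nilpotent of step two, so part (b) answers both parts of Question 1.6 of Sah et al. It also shows that the lower bound in Theorem 1 cannot be improved beyond $c\log\iota(G)$. Indeed, the Heisenberg group has $\iota(G)=q=|G|^{1/3}$.

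### 4.2 Effect of Independent Characters

The two sides of Theorem 1 are exponentially far apart. The invariant $m(G)$ narrows this to a polynomial gap.

**Theorem 2.** *For every nontrivial finite group $G$,*
$$c\sqrt{m(G)}\ \le\ D(G)\ \le\ C\,m(G)\log(2m(G)).$$

The proof is in Appendix B. As an example, take the wreath product $\mathbb Z_2^n\rtimes\mathbb Z_n$. The coordinate characters of $\mathbb Z_2^n$ form a dissociated orbit, so $D\ge c\sqrt n\ge c\sqrt\iota$. For Heisenberg groups, in contrast, $D\asymp\log\iota$. An exponential gap is thus unavoidable in any estimate that uses only $\iota(G)$.

## 5 CONCLUSION

Uniformly flat eigenbases exist for all Cayley graphs on a family of groups only when the groups are within bounded index of abelian ones. The obstruction is always a large orbit of linear characters, and effective dimension determines how many of these characters must be combined to expose it.

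Two quantitative questions remain. We do not know whether $D(G)\ge c\log\iota(G)$ holds for all groups; the symmetric groups are a natural test. We also do not have an algebraic formula for $D(G)$ that is accurate up to a constant factor for every group.

---

# Appendices

## A PROOFS FOR SECTION 3

We first prove a general criterion, Theorem 3, and derive Proposition 1 from it. We then prove Proposition 2 and deduce Theorem 1.

### A.1 A General Lower Bound

Let $A\le G$ and $N\ge1$. Let $\chi_0,\dots,\chi_N$ be linear characters of $A$ that lie in one orbit and satisfy
$$\chi_i\ne\chi_j^{\pm1}\qquad(i\ne j). \tag{3}$$
They are nontrivial and have a common order. If that order is two, put $\mathbb K=\mathbb R$ and $\sigma=1$. Otherwise put $\mathbb K=\mathbb C$ and $\sigma=2$.

**Definition 3.** Let $t\ge1$. The tuple $(\chi_1,\dots,\chi_N)$ is *$t$-peaking* if, for every $u\in\mathbb K^N$ with $|u|^2\ge t|u|_\infty^2$, there is a function $\mu:A\to[0,|A|^{1/4}]$ with $\mathbb E\mu\le1$ and
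$$\mathbb E\Big[\mu\cdot\operatorname{Re}\sum_{j=1}^Nu_j\chi_j\Big]\ge\frac{\sqrt t\,|u|}{15}.$$

**Theorem 3.** *Suppose that (3) holds, that $(\chi_1,\dots,\chi_N)$ is $t$-peaking, that $N\le(\log_2|A|)^2$, and that $|A|$ exceeds an absolute constant. Then*
$$D(G)\ge c\min\{t,N/t\}.$$

We need some notation. For a linear character $\psi$ of $A$, let
$$V_\psi=\{f\in\mathbb C^G:R_af=\psi(a)f\text{ for all }a\in A\},\qquad \Pi_\psi=\mathbb E_{a\in A}\overline{\psi(a)}R_a .$$
The spaces $V_\psi$ are mutually orthogonal and have dimension $|G:A|$. The operator $\Pi_\psi$ is the orthogonal projector onto $V_\psi$, and it does not increase the supremum norm.

Choose $x_j\in N_G(A)$ with $\chi_j=\chi_0^{x_j}$ and $x_0=1$. Then $R_{x_j}V_{\chi_0}=V_{\chi_j}$. Set
$$T=I+N^{-1/2}\sum_{j=1}^NR_{x_j},\qquad P=\tfrac12T\,\Pi_{\chi_0}T^* .$$
For $\phi\in V_{\chi_0}$ we have $\|T\phi\|_2^2=2\|\phi\|_2^2$, so $P$ is the orthogonal projector onto $TV_{\chi_0}$.

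Put $Q=P$ if $\sigma=1$. Put $Q=P+\overline P$ if $\sigma=2$, where the bar denotes entrywise conjugation. In the second case the two ranges are orthogonal, because $\chi_i\ne\overline{\chi_j}$ for all $i,j$. In both cases $Q$ is a real orthogonal projector of rank $\sigma|G:A|$ whose range is orthogonal to $V_{\mathbf 1}$. Finally, let
$$\delta=|A|^{-1/4}/360 .$$

*Proof of Theorem 3.* Take the Cayley graph given by Lemma 1 below, with adjacency operator $B$. Let $W$ be the sum of the eigenspaces of $4B/|A|$ with eigenvalues in $[1-\delta/2,1+\delta/2]$. Since $B$ commutes with $\Pi_{\mathbf 1}$,
$$W=(W\cap V_{\mathbf 1})\oplus(W\cap V_{\mathbf 1}^\perp).$$
By (4) below and Weyl's inequality, the second summand has dimension at least $\operatorname{rank}Q\ge\dim V_{\mathbf 1}$. It therefore accounts for at least half of $\dim W$.

Any orthonormal eigenbasis contains an orthonormal basis of $W$. The sum of $\|(I-\Pi_{\mathbf 1})f\|_2^2$ over this basis is $\dim(W\cap V_{\mathbf 1}^\perp)$. So some member $f$ has $\|(I-\Pi_{\mathbf 1})f\|_2^2\ge1/2$.

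Let $h$ be the real or the imaginary part of $(I-\Pi_{\mathbf 1})f$, whichever has the larger norm. Then
$$\|h\|_2^2\ge\tfrac14,\qquad\|h\|_\infty\le2\|f\|_\infty .$$
The operators $B$ and $\Pi_{\mathbf 1}$ are real, so $h$ is an eigenvector in $W\cap V_{\mathbf 1}^\perp$. By (4), $\|h-Qh\|_2\le\delta\|h\|_2$. Lemma 2 now gives
$$d_{\rm eff}(f)\ge d_{\rm eff}(h)/16\ge c\min\{t,N/t\}.\qquad∎$$

The adjacency operator of the complementary graph also commutes with $\Pi_{\mathbf 1}$, and it equals $-I-B$ on $V_{\mathbf 1}^\perp$. The same argument therefore applies to it. One of the two graphs is connected, so our lower bounds are attained by connected graphs.

The next lemma uses random rounding, as do Sah et al. (2022, Section 3.3). We round on only a few cosets of $A$, which makes the error independent of $|G|$.

**Lemma 1.** *If $N\le(\log_2|A|)^2$ and $|A|$ is large, there is a Cayley graph on $G$ whose adjacency operator $B$ commutes with $\Pi_{\mathbf 1}$ and satisfies*
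$$\Big\|\frac4{|A|}Bf-Qf\Big\|_2\le\frac\delta2\|f\|_2\qquad\text{for all }f\in V_{\mathbf 1}^\perp. \tag{4}$$

*Proof.* Let $Y=\bigcup_{i,j}x_ix_j^{-1}A$. This is an inverse-closed subset of $N_G(A)$ and a union of at most $(N+1)^2$ cosets of $A$. By construction, $Q=\sum_{y\in Y}\kappa(y)R_y$ with $\kappa$ real and $\kappa(y^{-1})=\kappa(y)$. The matrix $Q$ is positive semidefinite with constant diagonal, so
$$|\kappa(y)|\le\kappa(1)=\sigma/|A|.$$
Hence $p(y)=\frac12+\frac{|A|}4\kappa(y)$ lies in $[0,1]$.

Form $\Gamma$ by including each pair $\{y,y^{-1}\}\subseteq Y\setminus\{1\}$ independently with probability $p(y)$. Since $\Gamma\subseteq N_G(A)$, the operator $B$ commutes with $\Pi_{\mathbf 1}$. Moreover,
$$B=\frac12\sum_{y\in Y}R_y+\frac{|A|}4Q-p(1)I+\sum_{y\in Y\setminus\{1\}}\xi_yR_y,$$
where the $\xi_y$ are centered and $|\xi_y|\le1$. The first sum vanishes on $V_{\mathbf 1}^\perp$, because $Y$ is a union of cosets of $A$.

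Divide each coset into two parts, neither of which contains two distinct mutually inverse elements. The last sum then splits into at most $2(N+1)^2$ terms of the form $R_y\sum_a\xi_{ya}R_a$. In each, $a$ ranges over a subset of $A$ and the coefficients are independent. The norm of such a term can be computed in the regular representation of $A$.

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For $n$ independent centered Hermitian $d\times d$ matrices with $X_i^2\preceq I$, it states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge s\Big)\le d\,e^{-s^2/(8n)}.$$
Applied to Hermitian dilations, it shows that a given term has norm above $|A|^{2/3}$ with probability at most $2|A|\exp(-|A|^{1/3}/8)$.

For large $|A|$, a union bound gives an outcome in which no term has norm above $|A|^{2/3}$. The left side of (4) is then at most $12(N+1)^2|A|^{-1/3}\|f\|_2$. This is at most $\frac\delta2\|f\|_2$ for large $|A|$. ∎

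**Lemma 2.** *Suppose that $(\chi_1,\dots,\chi_N)$ is $t$-peaking. If $h\ne0$ is real and $\|h-Qh\|_2\le\delta\|h\|_2$, then*
$$d_{\rm eff}(h)\ge10^{-5}\min\{t,N/t\}.$$

*Proof.* Normalize so that $\|h\|_2=1$. We can write $Qh=\operatorname{Re}T\phi_0$ with $\phi_0\in V_{\chi_0}$, where $\phi_0$ is real if $\sigma=1$. By (3), $\phi_0=\sigma\Pi_{\chi_0}Qh$. Define
$$\phi=\sigma\Pi_{\chi_0}h,\qquad e=h-\operatorname{Re}T\phi .$$
Then $\phi$ is $\mathbb K$-valued, $\|\phi\|_\infty\le2\|h\|_\infty$ and $\|\phi-\phi_0\|_2\le2\delta$. It follows that
$$\|e\|_2\le\delta+2\sqrt2\,\delta\le4\delta,\qquad\|\phi\|_2\ge\frac{1-4\delta}{\sqrt2}\ge\frac12 .$$

For $g\in G$, consider the sample vector and the local error
$$u(g)=N^{-1/2}\big(\phi(gx_j)\big)_{j=1}^N,\qquad\varepsilon(g)^2=\mathbb E_{a\in A}\,e(ga)^2 .$$
We have $\mathbb E_g|u(g)|^2\ge1/4$ and $\mathbb E_g\varepsilon(g)^2\le16\delta^2$. So some $g$ satisfies
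$$|u(g)|^2-\frac{\varepsilon(g)^2}{128\delta^2}\ge\frac18 .$$
Fix this $g$ and write $u=u(g)$. Then $|u|^2\ge1/8$ and $\varepsilon(g)\le12\delta|u|$.

Suppose first that $|u|^2<t|u|_\infty^2$. Since $|u|_\infty^2\le4\|h\|_\infty^2/N$, we get $\|h\|_\infty^2\ge N/(32t)$.

Otherwise, take $\mu$ from Definition 3. For all $a\in A$,
$$\operatorname{Re}\sum_{j=1}^Nu_j\chi_j(a)=h(ga)-\operatorname{Re}\phi(ga)-e(ga).$$
Multiplying by $\mu(a)$ and averaging gives
$$\frac{\sqrt t\,|u|}{15}\le3\|h\|_\infty+|A|^{1/4}\varepsilon(g)\le3\|h\|_\infty+\frac{|u|}{30}.$$
Thus $\|h\|_\infty\ge\sqrt t\,|u|/90$, and so $\|h\|_\infty^2\ge t/64800$. ∎

### A.2 Peaking Tuples in an Arbitrary Orbit

The next lemma is reminiscent of the theorem of Giannopoulos and Hartzoulaki (2002), that the convex hull of independent sign vectors contains a multiple of the intersection of a cube and a ball. Here the vectors $(\chi_j(a))_j$, for $a\in A$, are strongly dependent. We modify the classical Riesz product (Rudin, 1962) by stopping it where it is large and omitting factors that correlate with the past. A few omissions are harmless, and allowing them makes the failure probability small enough for a net argument.

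**Lemma 3.** *Let $\Omega$ be a character orbit of sufficiently large size $r$. Put*
$$t=\lfloor(\log r)/100\rfloor,\qquad N=\lfloor t^2/10^4\rfloor .$$
*There are $\chi_0,\dots,\chi_N\in\Omega$ satisfying (3) such that $(\chi_1,\dots,\chi_N)$ is $t$-peaking.*

*Proof.* By pigeonhole, there is a subset $\Omega'\subseteq\Omega$ of size at least $\sqrt r\ge e^{50t}$ on which $\chi\mapsto\chi^2$ is either injective or constant. Fix $\chi_0\in\Omega'$, and draw $\chi_1,\dots,\chi_N$ independently and uniformly from $\Omega'$. Condition (3) holds with probability $1-o(1)$ as $r\to\infty$. In this proof, $\mathbb E$ always denotes the average over $A$.

*The construction.* Put $M=e^{2t}$ and $\eta=e^{-t}$. Fix a point $z$ of
$$Z=\{z\in\mathbb K^N:\ |z|^2=t,\ |z|_\infty\le1\}.$$
Starting from $\mu_0=1$, we define functions $\mu_1,\dots,\mu_N$ on $A$. Write $\nu_j=\mu_j1_{\{\mu_j\le M\}}$. Call step $j$ *good* if all of the following hold:

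1. $|\mathbb E\mu_{j-1}\chi_j|\le\eta$ and $|\mathbb E\nu_{j-1}^2\chi_j|\le\eta$;
2. $|\mathbb E\nu_{j-1}\tau\chi_j^{\pm1}|\le\eta$ for both signs and all $\tau\in\{\mathbf 1,\chi_0^2,\chi_1,\dots,\chi_{j-1}\}$;
3. $|\mathbb E\mu_{j-1}\chi_j^2|\le\eta$, which we require only when squaring is injective on $\Omega'$.

At a good step set
$$\mu_j=\mu_{j-1}+\nu_{j-1}\operatorname{Re}(z_j\chi_j).$$
At a bad step set $\mu_j=\mu_{j-1}$. By induction, $0\le\mu_j\le2M$.

*Bad steps are rare.* Condition on $\chi_1,\dots,\chi_{j-1}$. There are at most $2N+5$ requirements. Each tests $\chi_j$, $\chi_j^{-1}$ or $\chi_j^2$ against a fixed function bounded by $M^2$. Distinct linear characters are orthonormal, so by Bessel's inequality each requirement excludes at most $M^4/\eta^2=e^{10t}$ elements of $\Omega'$.

The conditional probability of a bad step is therefore at most $(2N+5)e^{-40t}\le e^{-30t}$. With $n_0=\lceil t/10^4\rceil$, we obtain
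$$\mathbb P(\text{at least }n_0\text{ bad steps})\le N^{n_0}e^{-30tn_0}\le\exp(-20t^2/10^4). \tag{5}$$

*The Fourier coefficients.* Requirement 2 with $\tau=\mathbf 1$ gives $|\mathbb E\mu_j-1|\le N\eta$. In particular $\mathbb E\mu_N\le2$. Since $\mu_{j-1}\nu_{j-1}=\nu_{j-1}^2$, requirement 1 gives
$$\mathbb E\mu_j^2\le(1+|z_j|^2)\,\mathbb E\mu_{j-1}^2+2\eta .$$
Hence $\mathbb E\mu_j^2\le e^t(1+2N\eta)\le2e^t$, and
$$0\le\mathbb E(\mu_j-\nu_j)\le\mathbb E\mu_j^2/M\le2\eta. \tag{6}$$

Let $j$ be a good step. By requirement 1 at step $j$, and requirement 2 at later good steps,
$$\mathbb E\mu_N\chi_j=\mathbb E\big[\nu_{j-1}\operatorname{Re}(z_j\chi_j)\chi_j\big]+O(N\eta).$$
If $\sigma=1$, the main term is $z_j\mathbb E\nu_{j-1}=z_j+O(N\eta)$. If $\sigma=2$, it is
$$\tfrac12\overline{z_j}\,\mathbb E\nu_{j-1}+\tfrac12z_j\,\mathbb E\nu_{j-1}\chi_j^2 .$$

In this second case $|\mathbb E\mu_{j-1}\chi_j^2|\le N\eta$. When squaring is injective, this is requirement 3. When squaring is constant, $\chi_j^2=\chi_0^2\ne\mathbf 1$. Then $\mathbb E\mu_0\chi_0^2=0$, and by requirement 2 each step changes this coefficient by at most $\eta$.

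Using (6), we conclude in both cases that
$$\mathbb E\mu_N\chi_j=\overline{z_j}/\sigma+w_j,$$
where $w_j=O(N\eta)$ at good steps. At bad steps the same formula defines $w_j$, and trivially $|w_j|\le3$. If fewer than $n_0$ steps are bad, then
$$|w|\le3\sqrt{t/10^4}+o(1)\le\sqrt t/20. \tag{7}$$

*A net.* By the volume bound, $Z$ contains a $(\sqrt t/2)$-net $Z_0$ of size at most $5^{2N}$. Since $2\log5<20$, (5) and a union bound give an outcome in which (3) holds and (7) holds for every $z\in Z_0$. Fix this outcome.

Let $u\ne0$ satisfy $|u|^2\ge t|u|_\infty^2$. Then $\sqrt t\,u/|u|$ lies in $Z$, so it is within $\sqrt t/2$ of some $z\in Z_0$. For the function $\mu_N$ built from this $z$,
$$\mathbb E\Big[\mu_N\operatorname{Re}\sum_ju_j\chi_j\Big]\ge\frac1\sigma\cdot\frac{\sqrt t\,|u|}2-\frac{\sqrt t\,|u|}{20}\ge\frac{\sqrt t\,|u|}5 .$$
The function $\mu=\mu_N/2$ has mean at most $1$ and is bounded by $M\le r^{1/50}\le|A|^{1/4}$. It therefore satisfies Definition 3. ∎

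*Proof of Proposition 1.* Suppose that $r(G)$ is large, and apply Lemma 3 to an orbit of that size. Since $|A|\ge r(G)$, Theorem 3 applies, and $\min\{t,N/t\}\ge c\log r(G)$. For bounded $r(G)$, use $D(G)\ge1$. ∎

### A.3 Groups with Small Orbits

Besides Clifford theory, we use the following published results. All groups are finite, and $F(\cdot)$ and $\Phi(\cdot)$ denote the Fitting and Frattini subgroups.

- **(G1)** A nilpotent group $F$ has $\iota(F)\le b(F)^4$. This is due to Isaacs and Passman; apply Isaacs (1976, Theorem 12.26) to each Sylow subgroup.
- **(G2)** Every group $G$ has a normal abelian subgroup of index at most $\iota(G)^2$. This is due to Chermak and Delgado; see Isaacs (2008, Theorem 1.41).
- **(G3)** If $H$ is solvable, then $F(H)/\Phi(H)$ is a direct sum of irreducible $H$-modules over prime fields, on which $H/F(H)$ acts faithfully. This is due to Gaschütz; see Manz and Wolf (1993, Theorem 1.12).
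- **(G4)** If a solvable group acts faithfully and irreducibly on a finite vector space over a prime field, then some three vectors have trivial common stabilizer. This restates the theorem of Seress (1996) that primitive solvable permutation groups have a base of size at most four.
- **(G5)** A group whose proper subgroups are all abelian is solvable (Miller and Moreno, 1903).
- **(G6)** Apart from finitely many exceptions, every non-abelian simple group is alternating or of Lie type (see Wilson, 2009). Every simple group $S$ is generated by two elements (Aschbacher and Guralnick, 1984), so $|\operatorname{Aut}S|\le|S|^2$.

**Lemma 4.** *Let $H$ be solvable, and let $L$ be the derived length of $F=F(H)$. Then*
$$\iota(F)\le r(H)^{4L},\qquad|H:F|\le r(H)^3 .$$

*Proof.* We first prove the following by induction on $L$. If $K$ is nilpotent and its $L$-th derived subgroup $K^{(L)}$ acts by scalars on an irreducible representation $W$, then $\dim W\le r(K)^L$.

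The case $L=0$ is clear. For $L\ge1$, replace $K$ by its image, so that the representation is faithful. Put $J=K^{(L-1)}$, and let $A$ be maximal among the abelian subgroups of $J$ that are normal in $K$.

We have $C_J(A)=A$. Otherwise $C_J(A)/A$ would be a nontrivial normal subgroup of the nilpotent group $K/A$. It would contain a nontrivial central element $xA$, and $\langle x,A\rangle$ would contradict maximality.

Let $\chi$ be a character of $A$ that occurs in $W$, with isotypic subspace $W_\chi$ and stabilizer $K_\chi$. By Clifford theory, $K_\chi$ acts irreducibly on $W_\chi$, and
$$\dim W=|K:K_\chi|\dim W_\chi\le r(K)\dim W_\chi .$$

Let $x\in J\cap K_\chi$ and $a\in A$. The commutator $[x,a]$ lies in $K^{(L)}$, so it is a scalar. It also lies in $A$ and satisfies $\chi([x,a])=1$. It is therefore the identity. This shows that $J\cap K_\chi\le C_J(A)=A$. Consequently $K_\chi^{(L-1)}$ lies in $A$ and acts by scalars on $W_\chi$. The induction hypothesis gives $\dim W_\chi\le r(K)^{L-1}$, as required.

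Taking $K=F$ gives $b(F)\le r(H)^L$. The first inequality now follows from (G1).

For the second, (G3) shows that the character group of $F/\Phi(H)$ is a direct sum of irreducible modules on which $H/F$ acts faithfully. Apply (G4) to the image of $H$ on each summand, and add the resulting triples. This gives three linear characters of $F$ whose common stabilizer in $H$ is $F$. Each has an orbit of size at most $r(H)$, so $|H:F|\le r(H)^3$. ∎

**Lemma 5.** *Let $S$ be a non-abelian simple group and $\rho_S=\log r(S)$. Then $\rho_S\ge\log2$ and*
$$\log|S|\le C\rho_S\log(2+\rho_S).$$
*If $S$ is of Lie type, then $\log|S|\le C\rho_S$.*

*Proof.* By Lemma 4, a solvable group with $r=1$ is abelian. By (G5), a minimal non-abelian subgroup of $S$ is solvable. Hence $r(S)\ge2$. We may now ignore any finite set of groups by increasing $C$.

The alternating group $A_n$ contains $A_4^{\lfloor n/4\rfloor}$, and $r(A_4)\ge3$. So $n\le C\rho_S$, and $\log|A_n|\le n\log n$ gives the claim.

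For groups of Lie type we need a bound for the unitriangular group $U_n(q)$. Put $a=\lfloor n/2\rfloor$, and let $\omega$ be a nontrivial additive character of $\mathbb F_q$. Inside $U_{2a}(q)$, consider the abelian subgroup of block matrices $\left(\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right)$ and its character $\omega(\operatorname{tr}X)$. Conjugation by $\operatorname{diag}(v,I)$, for $v\in U_a(q)$, gives the distinct characters $\omega(\operatorname{tr}(v^{-1}X))$. Thus
$$r(U_n(q))\ge q^{a(a-1)/2}. \tag{8}$$

Let $S$ have untwisted rank $l$ and field parameter $q$, so that $\log|S|\le Cl^2\log q$. The subgroups used below are standard; see Wilson (2009, Chapters 3 and 4).

If $l\ge9$, then $S$ is classical and has a section $PSL_n(q)$ with $n\ge l/2$. This is $S$ itself in the linear case. Otherwise it comes from the stabilizer of a maximal totally singular subspace. Since $U_n(q)$ embeds in $PSL_n(q)$, (8) gives $\rho_S\ge cl^2\log q$.

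If $l\le8$, we may assume that $q$ is large. Then $S$ is a Suzuki group or has a section $PSL_2(q)$. In either case it has a section $\mathbb F_q\rtimes E$, where $E\le\mathbb F_q^\times$ acts by multiplication and $|E|\ge(q-1)/2$. The group $E$ acts freely on the nontrivial additive characters, so $\rho_S\ge c\log q$. ∎

*Proof of Proposition 2.* If $\rho=0$, then $G$ is abelian, by the first step of the proof of Lemma 5. So assume that $\rho\ge\log2$. Let $H$ be the largest solvable normal subgroup of $G$, and let $F=F(H)$. Then
$$\iota(G)\le\iota(F)\cdot|H:F|\cdot|G:H| .$$
We bound the three factors in turn.

Put $x=\log\iota(F)$. By (G2), $F$ has a normal abelian subgroup whose quotient has order at most $e^{2x}$. This quotient has nilpotency class at most $2x/\log2$. The $i$-th derived subgroup of any group lies in the $2^i$-th term of its lower central series. So $F$ has derived length at most $C\log(2+x)$, and Lemma 4 gives
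$$x\le C\rho\log(2+x).$$
This implies $x\le C\rho^2$. Substituting back gives $x\le C\rho\log(2+\rho)$.

Lemma 4 also gives $\log|H:F|\le3\rho$.

Finally, $G/H$ has no nontrivial solvable normal subgroup. Its socle is therefore a product $S_1\times\dots\times S_k$ of non-abelian simple groups, and $G/H$ embeds in the automorphism group of this product. By (G6),
$$|G:H|\le k!\prod_i|S_i|^2 .$$
Since $r$ is supermultiplicative and monotone under sections, $\sum_i\rho_{S_i}\le\rho$. By Lemma 5, $k\le\rho/\log2$ and $\sum_i\log|S_i|\le C\rho\log(2+\rho)$. Hence $\log|G:H|\le C\rho\log(2+\rho)$. ∎

*Proof of the lower bound in Theorem 1.* Put $x=\log\iota(G)$ and $\rho=\log r(G)$. Either $\rho\ge x$, or Proposition 2 gives $x\le C\rho\log(2+x)$. In both cases $\rho\ge cx/\log(2+x)$. Now apply Proposition 1. ∎

## B PROOFS FOR SECTION 4

*Proof of Corollary 1.* For (a), Lemma 4 gives $\iota(G)\le r(G)^{4L+3}$, and Proposition 1 applies.

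For (b), the upper bound is (2). By Proposition 1 and $D\ge1$, it suffices to show that $\log r(G)\ge c\log|G|$ for all large groups in each family.

In the Heisenberg group, let $A$ be the normal abelian subgroup of matrices whose $(1,2)$ entry is zero. Write $y$ and $z$ for the $(2,3)$ and $(1,3)$ entries. The conjugates of the character $\omega(z)$ are $\omega(z+xy)$ for $x\in\mathbb F_q$. Hence $r(G)\ge q=|G|^{1/3}$.

In the affine group, the nontrivial characters of $\mathbb F_q^n$ form one orbit. This suffices when $n\le3$. For $n\ge4$, use (8).

For simple groups of Lie type, use Lemma 5. ∎

The lower bound in Theorem 2 uses the classical Riesz product for dissociated sets (Rudin, 1962; Pisier, 1983). We include the calculation because we need a pointwise bound on the product.

**Lemma 6.** *If $\chi_1,\dots,\chi_N$ are dissociated members of a character orbit, then they are $t$-peaking for every $t\ge1$.*

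*Proof.* Let $u\in\mathbb K^N$ be nonzero, with $|u|^2\ge t|u|_\infty^2$. Write $u_j=|u_j|z_j$ with $z_j\in\mathbb K$ of modulus one. Put $\theta=1/6$ and
$$\mu=\prod_{j=1}^N\big(1+\theta\operatorname{Re}(z_j\chi_j)\big).$$
Dissociativity gives $\mathbb E\mu=1$. It also makes the $2^N$ subset products of the $\chi_j$ distinct, so $|A|\ge2^N$. Hence $0\le\mu\le(7/6)^N\le|A|^{1/4}$.

Let $\mu^{(j)}$ be the product with the $j$-th factor omitted. By dissociativity, $\mathbb E\mu^{(j)}=1$ and $\mathbb E\mu^{(j)}\chi_j=0$. Therefore
$$\mathbb E\big[\mu\operatorname{Re}(z_j\chi_j)\big]=\theta\,\mathbb E\big[\mu^{(j)}(\operatorname{Re}z_j\chi_j)^2\big].$$
If $\sigma=1$, this equals $\theta$. If $\sigma=2$, it is at least $\frac\theta2\big(1-|\mathbb E\mu^{(j)}\chi_j^2|\big)$.

In the second case $\chi_j^2\ne\mathbf 1$, so only nonconstant terms in the expansion of $\mu^{(j)}$ contribute to the last average. Each carries at least one factor $\theta$. Comparing term by term,
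$$|\mathbb E\mu^{(j)}\chi_j^2|\le\theta\,\mathbb E\Big[\chi_j^2\prod_{i\ne j}(1+\operatorname{Re}\chi_i)\Big]\le\theta,$$
because the product is nonnegative and has mean one.

Since $\frac\theta2(1-\theta)\ge\frac1{15}$, in both cases
$$\mathbb E\Big[\mu\operatorname{Re}\sum_ju_j\chi_j\Big]\ge\frac1{15}\sum_j|u_j|\ge\frac{|u|^2}{15|u|_\infty}\ge\frac{\sqrt t\,|u|}{15}.\qquad∎$$

*Proof of Theorem 2.* Write $m=m(G)$ and $\iota=\iota(G)$. We have $m\ge1$, because $G$ has a nontrivial cyclic subgroup.

*Lower bound.* Since $D\ge1$, we may assume that $m$ is large. Take dissociated $\chi_0,\dots,\chi_N$ in one orbit, with $N=m-1$. They satisfy (3), and $|A|\ge2^m$. Lemma 6 and Theorem 3, with $t=\sqrt N$, give $D(G)\ge c\sqrt m$.

*Upper bound.* We choose random bases, following Sah et al. (2022). The link between dissociated subsets and suprema of random Fourier series is familiar from the theory of Sidon sets (Pisier, 1983).

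By (G2), choose a normal abelian subgroup $A$ of index at most $\iota^2$. Split each eigenspace of the given Cayley graph into orthogonal irreducible left-invariant subspaces. Let $W$ be one of them, of dimension $k\le\iota$.

By Clifford's theorem, $W$ has an orthonormal basis $f_1,\dots,f_k$ with $f_i(ag)=\psi_i(a)f_i(g)$ for $a\in A$, where all $\psi_i$ lie in one character orbit. Let $\chi_1,\dots,\chi_s$ be a maximal dissociated subset of this orbit, so that $s\le m$. By maximality, each $\psi_i$ is a product of the $\chi_j$ with exponents in $\{-1,0,1\}$.

Let $X=k^{-1/2}\sum_i\zeta_if_i$, where the $\zeta_i$ are independent standard complex Gaussians. As in (1), $\sum_i|f_i(g)|^2=k$ for every $g$. So each $X(g)$ has variance one, and
$$\big(\mathbb E_\zeta|X(ag)-X(a'g)|^2\big)^{1/2}\le\max_i|\psi_i(a)-\psi_i(a')|\le\sum_{j=1}^s|\chi_j(a)-\chi_j(a')| .$$
For fixed $g$, the process $a\mapsto X(ag)$ therefore has covering numbers at most $(Cm/\varepsilon)^m$ at scales $0<\varepsilon\le2$. Dudley's entropy bound and Gaussian concentration (Ledoux and Talagrand, 1991) give, for all $y\ge0$,
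$$\mathbb P\Big(\max_{a\in A}|X(ag)|>C\sqrt{m\log(2m)}+y\Big)\le e^{-y^2/2}. \tag{9}$$

The vector $X/\|X\|_2$ is uniform on the unit sphere of $W$ and independent of $\|X\|_2$. By the Paley–Zygmund inequality, $\mathbb P(\|X\|_2\ge1/2)\ge c$. Summing (9) over the cosets of $A$, we find that a uniform unit vector $f\in W$ satisfies
$$\mathbb P\Big(\|f\|_\infty>C\sqrt{m\log(2m)}+2y\Big)\le C\iota^2e^{-y^2/2}.$$
Take $y=C\sqrt{\log(2\iota)}$, and apply a union bound to the $k\le\iota$ members of a uniformly random orthonormal basis of $W$. Choosing a successful basis in each $W$ gives
$$D(G)\le C\big(m\log(2m)+\log(2\iota)\big).$$

Finally, every character orbit consists of products of at most $m$ fixed characters with exponents in $\{-1,0,1\}$. Hence $r(G)\le3^m$, and Proposition 2 gives $\log\iota\le Cm\log(2m)$. ∎
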